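# The Optimal Sample Complexity of Every Locally Factored Dynamics Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamics model that respects local causal structure can be accurate at state-action pairs that never occur in its training data. Pitis et al. (2022) quantified this for $k$ mechanisms with $d$ outcomes each: $O(k^2d\log(|\mathcal S||\mathcal A|/\delta)/\epsilon^2)$ samples per parent configuration give $\ell_1$ error $\epsilon$ everywhere. We determine the true cost, up to universal constants, for each local structure separately. We show that (1) the optimal count is $\Theta((kd+\log(M/\delta))/\epsilon^2)$, where $M\le|\mathcal S||\mathcal A|$ is the number of distinct combinations of parent configurations; (2) for unequal counts and any target set, the minimax error is given by an explicit entropy formula and is attained by the count-based model; and (3) the same formula gives the total number of transitions needed under every data distribution. Adaptive data collection improves on the best fixed distribution by at most a constant factor. When the local subspaces are boxes, as in every factored MDP, we obtain the optimal total in closed form. None of these results hides a logarithmic factor.

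## 1 Introduction

In an environment with many objects, a dataset covers only a small part of the state-action space. Model-based Counterfactual Data Augmentation (MoCoDA) [1] deals with this by fitting a locally factored dynamics model and querying it at new combinations of familiar parent configurations. Its justification is Theorem 1 of [1], which guarantees $\ell_1$ error at most $\epsilon$ at all state-action pairs, with probability $1-\delta$, once every parent configuration has been seen

$$n\ \ge\ \frac{c\,k^2d\log(|\mathcal S||\mathcal A|/\delta)}{\epsilon^2}\tag{1}$$

times. A bound on the total number of transitions follows if visits can be spread evenly over the configurations.

This leaves three questions open. The bound has no converse. It does not describe imbalanced data, although imbalance is a central practical concern in [1]. And an even allocation need not exist, since one transition samples many overlapping mechanisms at once.

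In this paper we answer all three. The main idea is to reveal a target state-action pair in stages, starting from its most poorly sampled parent configurations, and to charge the entropy of each stage at that stage's own sampling rate. Our contributions are:

**A.** We replace (1) by $n\asymp(kd+\log(M/\delta))/\epsilon^2$ and prove that this is necessary for *every* local structure (Theorem 1).

**B.** We find the minimax error for every structure, count vector, target set and confidence level. The lower bound also covers learners that choose their samples adaptively (Theorem 2).

**C.** We find the total sample complexity, both for a given data distribution and with a simulator, without assuming even allocation (Theorem 3 and Corollaries 1 and 2).

## 2 Preliminaries

### 2.1 Background

We consider a reward-free MDP with finite state-action space $\mathcal X=\mathcal S\times\mathcal A$. Logarithms are natural, and $H$ is Shannon entropy. The symbols $c,C,\epsilon_0$ denote positive universal constants, and $\lesssim,\asymp$ hide only such constants.

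**Local Causal Models.** In the framework of [1, 2], $\mathcal X$ is partitioned into $m$ known subspaces. In each subspace the next state is produced by independent mechanisms, each reading a known set of parent variables. We call one mechanism of one subspace, at one configuration of its parents, a *row*. Row $j$ is an unknown and unrestricted distribution $p_j$ on $d_j\ge2$ outcomes. A pair $x\in\mathcal X$ activates a known nonempty set $E_x$ of rows, and

$$P(x)=\bigotimes_{j\in E_x}p_j .$$

We allow the family $(E_x)$ to be arbitrary. This includes overlapping parent sets, subspaces of any shape, and rows shared between subspaces. Factored MDPs (FMDPs) are the case $m=1$.

**Learners.** Fix a nonempty *target set* $\mathcal T\subseteq\mathcal X$, such as $\mathcal X$ itself or the support of an augmented distribution. Put

$$J=\bigcup_{x\in\mathcal T}E_x,\qquad \|P-Q\|_{\mathcal T}=\max_{x\in\mathcal T}\|P(x)-Q(x)\|_1 .$$

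A *learner* requests samples from rows one at a time, possibly adaptively and at random. It then outputs a kernel $\hat P$, which need not be factored. Observing a transition from $x$ amounts to one request for each row of $E_x$. The learner is *$(\epsilon,\delta)$-accurate* if $\Pr(\|P-\hat P\|_{\mathcal T}>\epsilon)\le\delta$ for all $(p_j)$. The *count-based model* of [1] replaces each $p_j$ by its empirical distribution.

### 2.2 Related Work

**RL with Factored Dynamics.** The proof of (1) follows Strehl [3] in asking for accuracy $\epsilon/k$ from each mechanism. Sharper FMDP results mostly concern regret [4, 5] or near-optimal policies [6], which are different objectives from uniform accuracy of the model. Lu et al. [6] use graph colouring to sample several mechanisms at once, and Acharya et al. [7] use covering interventions for a similar purpose. Adaptive allocation for model estimation has been studied for unfactored models [8, 9].

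**Learning Structured Distributions.** For a single product distribution or Bayesian network, it is well known that working in Hellinger or KL divergence gives a cost linear in $k$ [10, 11, 12]. Leland and Choi [13] obtain log-free bounds for deterministic probabilistic circuits from Agrawal's inequality [14]. The same inequality and a union bound give the sufficiency half of Theorem 1, and we do not regard that half as the advance. These works learn one distribution, so a rarely visited row matters little. Our loss is a maximum over many distributions that share rows. To our knowledge, the structure-by-structure lower bounds and the characterizations in Theorems 2 and 3 are new. Remark 4.1 shows that the standard union bounds do not reach them.

**Suprema and Experimental Design.** Our entropy term is an explicit chaining functional for weighted set systems. General processes of this type are treated by Talagrand [15], and information-theoretic formulations appear in [16, 17]. Lemma 5 is a weighted version of the perturb-and-MAP bound [18, 19]. Lemma 4 is due to Kontorovich [20]; we include a short proof. Comparing a parameter with a second posterior draw is a standard device, used for suprema in [21]. Corollary 2 uses the Kiefer–Wolfowitz argument [22], and designs that minimize an expected supremum appear in bandit problems [23].

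## 3 Optimal Generalization of Locally Factored Models

### 3.1 Sample Complexity per Parent Configuration

**Notation.** Let

$$D=\max_{x\in\mathcal T}\sum_{j\in E_x}d_j,\qquad M=|\{E_x:x\in\mathcal T\}| .$$

In the setting of [1], $D=kd$ and $M\le|\mathcal S||\mathcal A|$.

**Theorem 1.** *Fix any structure and target set. With at least $n$ samples from each row of $J$, the count-based model is $(\epsilon,\delta)$-accurate if*

$$n\ \ge\ \frac{6\,(D+\log(M/\delta))}{\epsilon^2}.$$

*Conversely, let $\epsilon\le\epsilon_0$ and $\delta\le1/3$. If an $(\epsilon,\delta)$-accurate learner takes at most $n$ samples from each row, then $n\ge c\,(D+\log(M/\delta))/\epsilon^2$.*

*Proof.* This is Theorem 2 below with all $n_j=n$; see (3). ∎

Compared with (1), the required count falls by a factor of order $\min\{k\log(|\mathcal S||\mathcal A|/\delta),\,k^2d\}$ or more. By the converse, no arrangement of subspaces and parent sets allows a further saving.

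### 3.2 Generalization from Imbalanced Data

Let $X\sim\nu$ be a random state-action pair. Write $B_j=\mathbf 1\{j\in E_X\}$ and $\nu_j=\Pr(B_j=1)$. For weights $w\in[0,\infty)^J$, define

$$\mathsf D(w)=\max_{x\in\mathcal T}\sum_{j\in E_x}d_jw_j,\qquad 
\mathsf H(w)=\max_{\nu\in\Delta(\mathcal T)}\int_0^\infty H_\nu\big((B_j)_{j:\,w_j>t}\big)\,dt,$$

$$\Psi_\delta(w)=\mathsf D(w)+\mathsf H(w)+\|w\|_\infty\log(1/\delta).\tag{2}$$

Operations on vectors are coordinatewise, and $\Psi_\delta(w)=\infty$ if some $w_j=\infty$. Lemma 1 gives a recursion that evaluates $\mathsf H$ exactly. When all weights equal $1/n$, the best $\nu$ is uniform over the $M$ distinct sets $E_x$, so

$$\Psi_\delta=\frac{D+\log(M/\delta)}{n}.\tag{3}$$

**Theorem 2.** *Fix any structure and target set.*

*(a) Let $n\in(0,\infty)^J$ and $\delta\in(0,1)$. Under any sampling rule, with probability at least $1-\delta$, the count-based model satisfies*

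$$\|P-\hat P\|_{\mathcal T}^2\le 6\,\Psi_\delta(1/n)$$

*at all times at which every row $j\in J$ has at least $n_j$ samples.*

*(b) Let $\epsilon\le\epsilon_0$ and $\delta\le1/3$, and let $\mathcal N\subseteq[0,\infty)^J$ be compact and convex. Suppose that the final count vector of some $(\epsilon,\delta)$-accurate learner is always bounded coordinatewise by a member of $\mathcal N$, which may depend on the data. Then*

$$\Psi_\delta(1/n)\le C\epsilon^2\quad\text{for some }n\in\mathcal N.$$

*Sketch of Proof.* For (a), we take a nested sequence of union bounds, one per row, each at the scale of that row's count. For (b), we generate the data as signs of Gaussian observations, which keeps the posterior Gaussian under any sampling rule. We then show that two posterior draws are far apart on a random half of the rows. Convexity of $\mathcal N$ ensures that this half carries a constant fraction of the cost. Appendix A has the full proof. ∎

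Taking $\mathcal N=\{n\}$, the minimax error at counts $n$ and confidence $\delta\le1/3$ is of order $\min\{1,\sqrt{\Psi_\delta(1/n)}\}$. Since $\mathcal T$ may be disjoint from the training data, this determines up to constants which unseen regions a given pattern of counts supports.

## 4 The Total Number of Transitions

### 4.1 Fixed and Adaptive Data Collection

For $\mu\in\Delta(\mathcal X)$, let $N_\mu$ be the least number of transitions that permits $(\epsilon,\delta)$-accuracy when the state-action pairs are i.i.d. from $\mu$. Let $N^\star$ be the least budget when the learner may query any pairs adaptively. We write $1/\mu$ for $(1/\mu_j)_{j\in J}$. Throughout this section, $\epsilon\le\epsilon_0$ and $\delta\le1/4$.

**Theorem 3.** *For every structure, target set and distribution $\mu$,*

$$N_\mu\asymp\frac{\Psi_\delta(1/\mu)}{\epsilon^2},\qquad\qquad N^\star\asymp\inf_{\mu\in\Delta(\mathcal X)}\frac{\Psi_\delta(1/\mu)}{\epsilon^2}.$$

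*The count-based model is $(\epsilon,\delta)$-accurate with any $N\ge18\,\Psi_\delta(1/\mu)/\epsilon^2$ transitions drawn from $\mu$.*

*Sketch of Proof.* Once $N\gtrsim\Psi_\delta(1/\mu)$, all row counts are within a factor of two of their means with high probability. The count vectors available to an adaptive learner lie in a convex set. Both claims then follow from Theorem 2; see Appendix B. ∎

Thus adaptivity saves at most a constant factor in the worst case over dynamics. Moreover, up to constants, $N_\mu$ depends on $\mu$ only through its row marginals. The MoCoDA distribution preserves these marginals. In the minimax sense, real transitions drawn from it would therefore be no more useful for model learning than transitions from the original distribution.

### 4.2 Explicit Bounds

Suppose each subspace $\mathcal L_\ell$ is a box, meaning a product set in which variable $v$ takes $q_{\ell v}$ values. Suppose also that subspaces have separate rows, as in [1]. Let mechanism $i$ of $\mathcal L_\ell$ have $d_{\ell i}$ outcomes, parent set $\mathrm{Pa}_{\ell i}$, and $L_{\ell i}=\prod_{v\in\mathrm{Pa}_{\ell i}}q_{\ell v}$ parent configurations. Put

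$$L_\ell=\max_iL_{\ell i},\qquad \Lambda=\sum_\ell L_\ell,\qquad K_{\ell v}=\max\{L_{\ell i}:v\in\mathrm{Pa}_{\ell i}\},$$

where $\max\emptyset=0$.

**Corollary 1.** *For such a structure and $\mathcal T=\mathcal X$, we have $N^\star\asymp\epsilon^{-2}\sum_{\ell=1}^mR_\ell$, where*

$$R_\ell=\sum_iL_{\ell i}d_{\ell i}+\sum_vK_{\ell v}\log q_{\ell v}+L_\ell\log\frac{\Lambda}{L_\ell\,\delta}.$$

*This order is attained by choosing a subspace with probability proportional to $R_\ell$ and sampling uniformly inside it.*

For comparison with [1], take $m$ boxes of equal size. Give each $k$ mechanisms with $d$ outcomes and $L$ parent configurations, and let every variable be a parent. Then

$$N^\star\asymp\frac{mL\,\big(kd+\log(|\mathcal S||\mathcal A|/\delta)\big)}{\epsilon^2},$$

whereas Corollary 1 of [1] gives $O\big(mL\,k^2d\log(|\mathcal S||\mathcal A|/\delta)/\epsilon^2\big)$.

For a general structure, let $\Sigma=\sum_{j\in J}d_j$ be the total table size. Let $\rho=\min_\mu\max_j1/\mu_j\le|J|$ be the fractional number of transitions needed to visit every row.

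**Corollary 2.** *For any structure and $\mathcal T=\mathcal X$,*

$$\Sigma+\rho\log\tfrac1\delta\ \lesssim\ \epsilon^2N^\star\ \lesssim\ \Sigma+\rho\log\tfrac1\delta+\min\{\rho\log M,\ |J|\log\rho\}.$$

In particular, $N^\star\asymp(\Sigma+\rho\log(1/\delta))/\epsilon^2$ whenever the average of the $d_j$ is at least $\log\rho$. Shared rows are counted once, so with sharing an exponential number of subspaces need not make $N^\star$ exponential.

**Remark 4.1.** The two standard union bounds can both be loose by an unbounded factor. A union bound over rows replaces $\Psi_\delta(w)$ by $\mathsf D(w)+\log(|J|/\delta)\max_x\sum_{j\in E_x}w_j$. A union bound over pairs replaces it by $\mathsf D(w)+\|w\|_\infty\log(M/\delta)$.

Take an FMDP with one action and $r+r^2$ binary variables. Each of the first $r$ variables depends on all of the first $r$, and each other variable depends only on itself. At $\delta=1/4$, Corollary 1 gives $\epsilon^2N^\star\asymp r2^r$. For every $\mu$, however, $\max_x\sum_{j\in E_x}1/\mu_j\ge|J|\ge r2^r$ and $\|1/\mu\|_\infty\ge2^r$. Both union bounds are therefore $\Omega(r^22^r)$, even with the best design.

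## 5 Conclusion

One functional, $\Psi_\delta$, gives the cost of uniformly learning any locally factored tabular model from fixed counts, from i.i.d. data, or from a simulator. The count-based model is optimal up to constants in all three settings.

As in [1], we assume that the structure is known and the variables are discrete. Future work could (1) price an unknown partition into subspaces, (2) find near-optimal designs efficiently beyond the box case, since $M$ may be exponentially large, and (3) account for the cost of reaching a state when no simulator is available.

## Appendix A. Proof of Theorem 2

### A.1 Lemmas

A *pattern* is the indicator vector in $\{0,1\}^J$ of a set $E_x$ with $x\in\mathcal T$. We write $h$ for the binary entropy function.

**Lemma 1.** *Number the rows so that $w_1\ge\dots\ge w_{|J|}\ge0$.*

*(a) $\mathsf H(w)=\max_\nu\sum_jw_jH_\nu(B_j\mid B_{<j})$. Each of $\mathsf D$, $\mathsf H$ and $\|\cdot\|_\infty$ is monotone, positively homogeneous and subadditive on $[0,\infty)^J$.*

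*(b) Suppose all weights are positive. Set $f=0$ on patterns. For a prefix $b$ of length $i-1$ of a pattern, set*

$$f(b)=w_i\log\sum_{\beta}e^{f(b\beta)/w_i},$$

*summing over those $\beta\in\{0,1\}$ for which $b\beta$ is again a prefix of a pattern. Then $\mathsf H(w)=f(\emptyset)$.*

*(c) $\Psi_\delta(w)\ge w_i\,(2+\log(i/\delta))$ for every $i$.*

*Proof.* (a) For an arbitrary ordering of the rows,

$$\sum_jw_jH(B_j\mid B_{<j})=\int_0^\infty\sum_{j:w_j>t}H(B_j\mid B_{<j})\,dt\le\int_0^\infty H\big((B_j)_{j:w_j>t}\big)\,dt .$$

The inequality holds because conditioning reduces entropy. For the nonincreasing ordering it is an equality, by the chain rule. Thus $\mathsf H$ is a maximum, over $\nu$ and orderings, of linear functions with nonnegative coefficients. The other two functionals are also maxima of such functions, and the three properties follow.

(b) Choosing a law on patterns amounts to choosing a law $\pi$ for the next bit at each prefix. Use (a), backward induction, and the identity

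$$\max_\pi\Big\{wH(\pi)+\sum_\beta\pi_\beta a_\beta\Big\}=w\log\sum_\beta e^{a_\beta/w}.$$

(c) Let $I=\{1,\dots,i\}$. Suppose the sets $E_x\cap I$, $x\in\mathcal T$, take $M_I$ distinct values and have maximum size $\kappa\ge1$. They cover $I$, so $\kappa M_I\ge i$. Since $w\ge w_i\mathbf 1_I$ and $2\kappa\ge2+\log\kappa$,

$$\mathsf D(w)+\mathsf H(w)\ge w_i(2\kappa+\log M_I)\ge w_i(2+\log i).$$

Finally, $\|w\|_\infty\ge w_i$. ∎

**Lemma 2** (Theorem I.3 of Agrawal [14]). *If $\hat p$ is the empirical distribution of $r$ i.i.d. samples from a distribution $p$ on $d$ outcomes, then for $0\le t<r$,*

$$\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/r)^{-(d-1)}.$$

**Lemma 3.** *Let $w\in(0,\infty)^J$, and let $U_j$ be independent with $\mathbb Ee^{U_j/w_j}\le1$. With probability at least $1-\delta$,*

$$\max_{x\in\mathcal T}\sum_{j\in E_x}U_j\le\mathsf H(w)+\|w\|_\infty\log(1/\delta).$$

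*Proof.* Use the ordering and the function $f$ of Lemma 1. For a prefix $b$ of length $i$, let $F(b)$ be the maximum of $\sum_{j>i}b'_jU_j$ over patterns $b'$ that extend $b$. We claim that

$$\mathbb Ee^{F(b)/u}\le e^{f(b)/u}\quad\text{for all }u\ge w_{i+1}.$$

For full patterns, both sides equal $1$ for all $u>0$.

Now let $b$ have length $i-1$. Then $F(b)=\max_\beta\{\beta U_i+F(b\beta)\}$, and $F(b\beta)$ is independent of $U_i$. The weights are nonincreasing, so the induction hypothesis applies with $u=w_i$:

$$\mathbb Ee^{F(b)/w_i}\le\sum_\beta\mathbb Ee^{\beta U_i/w_i}\;\mathbb Ee^{F(b\beta)/w_i}\le\sum_\beta e^{f(b\beta)/w_i}=e^{f(b)/w_i}.$$

Jensen's inequality extends this to all $u\ge w_i$, which proves the claim. Apply Markov's inequality with $b=\emptyset$ and $u=w_1$. ∎

**Lemma 4** (Kontorovich [20], up to the constant). *If $t_j=\frac12\|p_j-q_j\|_1$, then*

$$\Big\|\bigotimes_jp_j-\bigotimes_jq_j\Big\|_1\ge\tfrac14\min\{\|t\|_2,\tfrac14\}.$$

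*Proof.* Assume $t\ne0$. Put $s=\min\{\|t\|_2,1/4\}$ and $\eta=s/\|t\|_2\le1$. Choose events $A_j$ with $p_j(A_j)-q_j(A_j)=t_j$. Independently for each $j$, map the outcome $z$ to a random sign with mean $\eta(\mathbf 1_{A_j}(z)-q_j(A_j))$. This sign has mean $0$ under $q_j$ and mean $b_j=\eta t_j$ under $p_j$. By data processing, the distance is at least

$$\mathbb E\Big|\prod_j(1+b_j\sigma_j)-1\Big|,$$

where the $\sigma_j$ are independent uniform signs.

The linear part $S=\sum_jb_j\sigma_j$ has $\mathbb ES^2=s^2$ and $\mathbb ES^4\le3s^4$. Hölder's inequality gives $\mathbb E|S|\ge s/\sqrt3$. The sum of the higher-order terms has second moment

$$\prod_j(1+b_j^2)-1-s^2\le e^{s^2}-1-s^2\le s^4 .$$

The distance is therefore at least $s/\sqrt3-s^2\ge s/4$. ∎

**Lemma 5.** *Let $w\in[0,\infty)^J$, let $g_j$ be independent standard Gaussians, and put $Q=\max_{x\in\mathcal T}\sum_{j\in E_x}w_jg_j^2$. Then for every $s\ge0$,*

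$$\Pr\big(Q\ge\mathsf H(w)/4\big)\ge\tfrac1{20},\qquad \Pr\big(Q\ge s\|w\|_\infty\big)\ge\tfrac12e^{-s}.$$

*Proof.* Assume $w\ne0$. For independent standard Gaussians $g,g'$,

$$e^{-s}=\Pr(g^2+g'^2>2s)\le2\Pr(g^2>s).$$

Every row of $J$ belongs to some $E_x$ with $x\in\mathcal T$, so the second claim follows.

The same estimate gives $\Pr(2g^2>2s)\ge e^{-s}/2\ge1/(1+e^{2s})$. Thus $2g^2$ stochastically dominates a standard logistic variable. We may therefore couple so that $2g_j^2\ge\lambda_j:=\log\frac{V_j}{1-V_j}$, where the $V_j$ are independent and uniform on $(0,1)$.

Take the ordering and the optimal $\nu$ of Lemma 1(a). Recursively define $\pi_j=\nu(B_j=1\mid B_{<j})$ and $B_j=\mathbf 1\{V_j>1-\pi_j\}$. Then $B$ is a pattern with the law induced by $\nu$, and

$$\mathbb E[\lambda_jB_j\mid B_{<j}]=\int_{1-\pi_j}^1\log\frac u{1-u}\,du=h(\pi_j).$$

Hence $2\,\mathbb EQ\ge\mathbb E\sum_jw_j\lambda_jB_j=\mathsf H(w)$.

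As a function of $g$, $Q$ is locally Lipschitz, with $|\nabla Q|^2\le4\|w\|_\infty Q$ almost everywhere. Also $\mathbb EQ\ge\|w\|_\infty$. The Gaussian Poincaré inequality $\operatorname{Var}Q\le\mathbb E|\nabla Q|^2$ then gives $\mathbb EQ^2\le5(\mathbb EQ)^2$. By the Paley–Zygmund inequality, $\Pr(Q\ge\mathbb EQ/2)\ge1/20$. ∎

### A.2 The Upper Bound

Draw an infinite i.i.d. sequence from each row in advance, and answer each request with the next unused entry. This reproduces the law of the data under any sampling rule. Let $\hat p_{j,r}$ be the empirical distribution of the first $r$ entries of row $j$, and put

$$Y_j=\sup_{r\ge\lceil n_j\rceil}\mathrm{KL}(\hat p_{j,r}\|p_j).$$

The $Y_j$ are independent.

The sequence $(\hat p_{j,r})_r$ is a reverse martingale. By convexity, $\exp(n_j\mathrm{KL}(\hat p_{j,r}\|p_j)/6)$ is a nonnegative reverse submartingale. Doob's $L^2$ inequality and Lemma 2 give

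$$\mathbb Ee^{n_jY_j/3}\le4\,(3/2)^{d_j-1}\le e^{d_j},$$

where the last step uses $d_j\ge2$.

Apply Lemma 3 with $w_j=1/n_j$ and $U_j=Y_j/3-d_jw_j$. With probability at least $1-\delta$,

$$\max_{x\in\mathcal T}\sum_{j\in E_x}Y_j\le3\,\Psi_\delta(1/n).$$

Whenever every row $j$ has at least $n_j$ samples, Pinsker's inequality and additivity of KL over products give $\|\hat P(x)-P(x)\|_1^2\le2\sum_{j\in E_x}Y_j$ for all $x\in\mathcal T$. This proves Theorem 2(a). ∎

### A.3 The Lower Bound

**Step 0: Reduction to $\delta\le1/100$.** If $1/100<\delta\le1/3$, run 90 independent copies of the learner. By Hoeffding's inequality, more than half of them succeed, except with probability $e^{-5}<1/100$. Output an estimate that is within $2\epsilon$ of more than half of the estimates, if one exists. The new learner is $(3\epsilon,1/100)$-accurate. By convexity, its counts are bounded by a member of $90\mathcal N$. Since $\Psi_\delta\le\Psi_{1/100}$, we may assume $\delta\le1/100$.

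**Step 1: A Gaussian experiment.** Fix odd integers $r_j$ with $1\le r_j\le d_j/2$. Steps 3 and 4 use different choices. Draw independent $\theta_{ja}\sim N(0,1)$ for $j\in J$ and $1\le a\le r_j$. Label $2r_j$ outcomes of row $j$ as $(a,\pm)$, and set

$$p_j^\theta(a,\pm)=\Phi(\pm\theta_{ja})/r_j,$$

where $\Phi$ is the standard Gaussian distribution function. Rows outside $J$ are fixed arbitrarily.

To answer a request for row $j$, draw $a$ uniformly, draw $y\sim N(\theta_{ja},1)$, and return $(a,\operatorname{sign}y)$. Let $\mathcal F$ be generated by the whole interaction, including the learner's randomness and the hidden values $y$. Let $N_{ja}$ be the number of draws of coordinate $(j,a)$, and let $N_j=\sum_aN_{ja}$.

The learner's requests and its decision to stop depend on $\theta$ only through past observations. So, given $\mathcal F$, the $\theta_{ja}$ are independent Gaussians with variances $1/(1+N_{ja})$.

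Let $\theta'$ be a conditionally independent draw from this posterior. Then $(\theta',\hat P)$ has the same law as $(\theta,\hat P)$. By the triangle inequality, $\|P^\theta-P^{\theta'}\|_{\mathcal T}\le2\epsilon$ except with probability $2\delta$. Put

$$t_j=\tfrac12\|p_j^\theta-p_j^{\theta'}\|_1=\frac1{r_j}\sum_a|\Phi(\theta_{ja})-\Phi(\theta'_{ja})|,\qquad Z=\max_{x\in\mathcal T}\sum_{j\in E_x}t_j^2 .$$

For $\epsilon<1/32$, Lemma 4 gives

$$\Pr(Z>64\epsilon^2)\le2\delta.\tag{4}$$

Let $\tau\in(1/2,1)$ be the median of the absolute value of a standard Gaussian. Call $(j,a)$ *central* if $|\theta_{ja}|\le\tau$.

Given $(\mathcal F,\theta)$, the differences $\theta'_{ja}-\theta_{ja}$ are independent Gaussians with variances $1/(1+N_{ja})$. For a fixed variance, the absolute value of a Gaussian is stochastically smallest when its mean is zero. Also $\Phi'\ge1/20$ on $[-2,2]$. By quantile coupling, there are independent standard Gaussians $g_{ja}$, independent of $(\mathcal F,\theta)$, such that

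$$|\Phi(\theta_{ja})-\Phi(\theta'_{ja})|\ge\frac1{20}\min\Big\{1,\frac{|g_{ja}|}{\sqrt{1+N_{ja}}}\Big\}\quad\text{for all central }(j,a).\tag{5}$$

**Step 2: A random half of the rows is costly.** Let $G$ be the set of rows in which a majority of the coordinates are central. Each $r_j$ is odd, so $G$ is a uniformly random subset of $J$. Define the $(\mathcal F,\theta)$-measurable weights

$$W_j=\frac{\mathbf 1\{j\in G\}}{d_j+N_j}.$$

Write $\mathbf d=(d_j)_{j\in J}$. For $\mathsf F\in\{\mathsf D,\mathsf H,\|\cdot\|_\infty\}$ and $I\subseteq J$, put

$$\Gamma_{\mathsf F}(I)=\min_{n\in\mathcal N}\mathsf F\Big(\frac{\mathbf 1_I}{\mathbf d+n}\Big),\qquad\Gamma_{\mathsf F}=\Gamma_{\mathsf F}(J).$$

If $n,n'\in\mathcal N$, their midpoint lies in $\mathcal N$, and

$$\frac1{\mathbf d+(n+n')/2}\le\frac{2\cdot\mathbf 1_I}{\mathbf d+n}+\frac{2\cdot\mathbf 1_{J\setminus I}}{\mathbf d+n'}.$$

Lemma 1(a) therefore gives $\Gamma_{\mathsf F}\le2\Gamma_{\mathsf F}(I)+2\Gamma_{\mathsf F}(J\setminus I)$ for every $I$.

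The sets $G$ and $J\setminus G$ have the same law, so $\Gamma_{\mathsf F}(G)\ge\Gamma_{\mathsf F}/4$ with probability at least $1/2$. The hypothesis on the counts gives $\mathsf F(W)\ge\Gamma_{\mathsf F}(G)$ on every run, however the counts depend on $G$. Hence

$$\Pr\big(\mathsf F(W)\ge\Gamma_{\mathsf F}/4\big)\ge1/2.\tag{6}$$

**Step 3: The dimension term.** Let $r_j$ be the largest odd integer at most $d_j/2$, so that $r_j\ge d_j/5$. Condition on $(\mathcal F,\theta)$ and fix $j\in G$. At most $r_j/4$ coordinates have $N_{ja}>4N_j/r_j$. So at least $r_j/4$ central coordinates satisfy

$$1+N_{ja}\le1+\frac{20N_j}{d_j}\le\frac{20}{d_jW_j}.$$

With probability at least $1/2$, independently across rows, at least half of these coordinates have $|g_{ja}|\ge\tau$. On that event, (5) gives

$$t_j\ge\frac18\cdot\frac1{20}\cdot\frac12\sqrt{\frac{d_jW_j}{20}},$$

that is, $t_j^2\ge c_1d_jW_j$ for a universal $c_1>0$.

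A nonnegatively weighted sum of independent fair bits is at least half the total weight with probability at least $1/2$, by symmetry. The same holds if the bits have larger success probabilities. Applying this at a pair $x$ that attains $\mathsf D(W)$, we get $Z\ge c_1\mathsf D(W)/2$ with conditional probability at least $1/2$. With (6),

$$\Pr(Z\ge c_1\Gamma_{\mathsf D}/8)\ge1/4>2\delta .$$

By (4), $\Gamma_{\mathsf D}\lesssim\epsilon^2$.

**Step 4: The entropy and confidence terms.** Now take all $r_j=1$. Since $1+N_j\le d_j+N_j$, inequality (5) gives

$$Z\ge\tfrac1{400}\min\{1,Q\},\qquad Q=\max_{x\in\mathcal T}\sum_{j\in E_x}W_jg_{j1}^2 .$$

Apply Lemma 5 conditionally on $(\mathcal F,\theta)$, with $s=\frac12\log(1/\delta)$, and then use (6). Writing $\Gamma_\infty$ for $\Gamma_{\|\cdot\|_\infty}$, we obtain

$$\Pr\big(Q\ge\Gamma_{\mathsf H}/16\big)\ge\tfrac1{40},\qquad\Pr\big(Q\ge\Gamma_\infty\log(1/\delta)/8\big)\ge\tfrac14\sqrt\delta .$$

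Both probabilities exceed $2\delta$, because $\delta\le1/100$. For $\epsilon<1/160$, (4) implies $\Pr(Q>25600\,\epsilon^2)\le2\delta$. Hence $\Gamma_{\mathsf H}\lesssim\epsilon^2$ and $\Gamma_\infty\log(1/\delta)\lesssim\epsilon^2$.

**Step 5: Combining the terms.** The numbers $\Gamma_{\mathsf F}$ do not depend on the choice of the $r_j$. Let $\bar n\in\mathcal N$ be the average of their three minimizers. By Lemma 1(a),

$$\Psi_\delta\Big(\frac1{\mathbf d+\bar n}\Big)\le3\big(\Gamma_{\mathsf D}+\Gamma_{\mathsf H}+\Gamma_\infty\log(1/\delta)\big)\le C_1\epsilon^2$$

for a universal $C_1$. Choose $\epsilon_0$ small enough that also $C_1\epsilon_0^2\le1/2$. The $\mathsf D$ term then gives $d_j/(d_j+\bar n_j)\le1/2$ for every $j\in J$. So $\bar n_j\ge d_j$, and $1/\bar n\le2/(\mathbf d+\bar n)$. Therefore $\Psi_\delta(1/\bar n)\le2C_1\epsilon^2$, which proves Theorem 2(b). ∎

## Appendix B. Proofs for Section 4

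### B.1 Proof of Theorem 3

Write $\Psi=\Psi_\delta(1/\mu)$, and note that $\Psi\ge2$. If $\mu_j=0$ for some $j\in J$, that row is never sampled, and Theorem 2(b) shows that $N_\mu=\infty$. We may thus assume $\Psi<\infty$.

**Concentration of the counts.** Let $N\ge16\Psi$, and number the rows by increasing $\mu_j$. Lemma 1(c) gives $N\mu_i\ge16(2+\log(i/\delta))$. The count $N_i$ of row $i$ is binomial with mean $N\mu_i$. By Chernoff's bounds,

$$\Pr\big(\exists i:\ N_i\notin[N\mu_i/2,\,2N\mu_i]\big)\le\sum_i2e^{-N\mu_i/8}\le2e^{-4}\delta^2\sum_ii^{-2}\le\frac\delta3.\tag{7}$$

**Upper bounds.** Let $N\ge18\Psi/\epsilon^2$. Apply Theorem 2(a) with $n_j=N\mu_j/2$ and failure probability $\delta/2$. Since $\delta\le1/4$, we have $\Psi_{\delta/2}\le\frac32\Psi_\delta$. Together with (7), this bounds the squared error by $18\Psi/N\le\epsilon^2$ with probability at least $1-\delta$. The upper bound on $N^\star$ follows from $N^\star\le\inf_\mu N_\mu$.

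**Lower bound on $N_\mu$.** Suppose $N$ transitions suffice, and let $N'=\max\{N,\lceil16\Psi\rceil\}$. Consider a learner that first draws $N'$ pairs from $\mu$. If they activate each row $j\in J$ at most $2N'\mu_j$ times, it requests the first $N$ transitions and runs the given estimator. Otherwise it requests nothing and outputs an arbitrary kernel.

By (7), this learner is $(\epsilon,4\delta/3)$-accurate. Apply Theorem 2(b) with $\mathcal N=\{(2N'\mu_j)_j\}$, and use $\Psi_{4\delta/3}\ge\Psi_\delta/2$. We obtain $N'\ge\Psi/(4C\epsilon^2)$. For small enough $\epsilon_0$ this exceeds $17\Psi\ge\lceil16\Psi\rceil$, so $N=N'$.

**Lower bound on $N^\star$.** The counts produced by at most $N$ queries are bounded by a member of the compact convex set $\{(N\mu_j)_j:\mu\in\Delta(\mathcal X)\}$. Theorem 2(b) gives a $\mu$ with $\Psi_\delta(1/\mu)\le CN\epsilon^2$. ∎

Both corollaries use the inequality

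$$h(\beta)\le\beta\log(e/\beta)\le\beta\log(1/y)+y\qquad(0\le\beta\le1,\ y>0),\tag{8}$$

whose second step follows from $\log(ez)\le z$.

### B.2 Proof of Corollary 1

Let $R=\sum_\ell R_\ell$, and let $A_\ell$ be the sum of the first two terms of $R_\ell$. We show that

$$R/3\le\inf_\mu\Psi_\delta(1/\mu)\le4R.$$

By Lemma 1(a), the map $\mu\mapsto\Psi_\delta(1/\mu)$ is convex. It is invariant under permuting the values of one variable inside one box. By averaging, we may restrict to distributions that choose box $\ell$ with some probability $\alpha_\ell>0$ and are uniform inside it. The rows of mechanism $(\ell,i)$ then have weight $w_j=L_{\ell i}/\alpha_\ell$. The largest weight in box $\ell$ is $u_\ell=L_\ell/\alpha_\ell$.

Given $X\in\mathcal L_\ell$, the vector $(B_j)_{j:w_j>t}$ carries exactly the same information as the variables $v$ with $K_{\ell v}/\alpha_\ell>t$.

**Lower bound.** We have $\mathsf D(w)\ge\sum_iL_{\ell i}d_{\ell i}/\alpha_\ell$. Taking $\nu$ uniform on box $\ell$ gives $\mathsf H(w)\ge\sum_vK_{\ell v}\log q_{\ell v}/\alpha_\ell$. So $\alpha_\ell\Psi_\delta(w)\ge A_\ell$, and summing gives $\Psi_\delta(w)\ge\sum_\ell A_\ell$.

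Number the boxes so that $u_1\ge u_2\ge\cdots$. At least $\ell$ rows have weight at least $u_\ell$. Lemma 1(c) then gives $\alpha_\ell\Psi_\delta(w)\ge L_\ell(2+\log(\ell/\delta))$. Since $\sum_\ell1/(2\ell^2)<1$, Gibbs' inequality yields

$$\sum_\ell L_\ell\log\frac\Lambda{L_\ell\delta}\le\sum_\ell L_\ell\log\frac{2\ell^2}\delta\le2\,\Psi_\delta(w).$$

Hence $R\le3\Psi_\delta(w)$.

**Upper bound.** Take $\alpha_\ell=R_\ell/R$. Then $\mathsf D(w)$, $\|w\|_\infty\log(1/\delta)$ and $\max_\ell u_\ell$ are each at most $R$.

Let $\nu$ be arbitrary, and put $\beta_\ell=\nu(\mathcal L_\ell)$. To determine $(B_j)_{j:w_j>t}$, first reveal the indicators of the boxes with $u_\ell>t$. If $X$ lies in one of these boxes, then reveal its variables with $K_{\ell v}/\alpha_\ell>t$. Therefore

$$H_\nu\big((B_j)_{j:w_j>t}\big)\le\sum_{\ell:u_\ell>t}h(\beta_\ell)+\sum_\ell\beta_\ell\sum_{v:K_{\ell v}/\alpha_\ell>t}\log q_{\ell v}.$$

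Integrate over $t$, and apply (8) with $y=L_\ell/\Lambda$. The integral is at most

$$\sum_\ell\beta_\ell\,\frac{A_\ell+L_\ell\log(\Lambda/L_\ell)}{\alpha_\ell}+\sum_\ell u_\ell\frac{L_\ell}\Lambda\le2R .$$

So $\mathsf H(w)\le2R$ and $\Psi_\delta(w)\le4R$. Theorem 3 completes the proof. ∎

### B.3 Proof of Corollary 2

For every $\mu$ with positive row marginals,

$$\mathsf D(1/\mu)\ge\mathbb E_{X\sim\mu}\sum_{j\in E_X}\frac{d_j}{\mu_j}=\Sigma,\qquad\|1/\mu\|_\infty\ge\rho .$$

With Theorem 3, this gives the lower bound.

For the upper bound, let $\mu^{(1)}$ maximize $\sum_jd_j\log\mu_j$. The derivative in the direction of the point mass at $x$ is nonpositive, so $\sum_{j\in E_x}d_j/\mu^{(1)}_j\le\Sigma$ for every $x$. In the same way, a maximizer $\mu^{(2)}$ of $\sum_j\log\mu_j$ satisfies $\sum_{j\in E_x}1/\mu^{(2)}_j\le|J|$. Let $\mu^{(3)}$ attain $\rho$, and let $\mu$ be the average of these three distributions. Then

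$$\mathsf D(1/\mu)\le3\Sigma,\qquad\|1/\mu\|_\infty\le3\rho,\qquad\mathsf H(1/\mu)\le3\rho\log M .$$

Lemma 1(a) and (8) with $y=\mu_j$ also give

$$\mathsf H(1/\mu)\le\max_\nu\sum_j\frac{h(\nu_j)}{\mu_j}\le\max_x\sum_{j\in E_x}\frac{\log(1/\mu_j)}{\mu_j}+|J|\le3|J|\log(3\rho)+|J| .$$

Since $|J|\le\Sigma$, Theorem 3 gives the upper bound. ∎
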